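\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm,includeheadfoot]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{Block counts and the asymptotic size of the fluctuation of the LCS of two sequences of long i.i.d.\ blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Consider two independent binary strings of length $n$ whose blocks have i.i.d.\ lengths, uniform on $\{l-1,l,l+1\}$. Matzinger and Torres proved that, for large $l$, the length $L_n$ of their Longest Common Subsequence (LCS) has variance of order $n$. Their lower bound comes from one statistic $Z$, the number of blocks of length $l$ minus the number of other blocks. We ask how much of the fluctuation this statistic explains, and we answer the question when $l\to\infty$ and $n/l\to\infty$. If $n/l^3\to\infty$, however fast, then $L_n-\E L_n$ equals the centred value of $(Z_X+Z_Y)/12$ up to a negligible error. Hence $\VAR[L_n]\sim n/(81l)$ and $L_n$ is asymptotically normal. If $n/l^3$ has a finite limit, a second term survives. It is a Brownian last passage time, and the limit law is not normal. The same percolation model gives the term of order $l^{-2}$ in the Chv\'atal--Sankoff constant of the block model.
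\end{abstract}

\section{Model and main results}

An \emph{alignment} of two strings pairs some letters of the first with equal letters of the second, preserving their order. The largest possible number of pairs is the length of the LCS, and an alignment which attains it is \emph{optimal}. A \emph{block} is a maximal run of equal letters.

We use the model of Matzinger and Torres \cite{MT1,MT2}. The block lengths $B_{X1},B_{X2},\dots$ and $B_{Y1},B_{Y2},\dots$ of two infinite binary strings are independent and uniform on $\{l-1,l,l+1\}$, and the two first letters are independent fair bits. The strings $X$ and $Y$ consist of the first $n$ letters, and $L_n:=|\mathrm{LCS}(X,Y)|$. A block is \emph{complete} if it is not cut by this truncation. Let $T_X$ be the number of complete blocks of $X$. Let $Z_X$ be the number of those of length $l$ minus the number of those of length $l\pm1$. Define $T_Y$ and $Z_Y$ in the same way.

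\begin{example}
Let $l=3$, $n=16$ and $X=1100001110011110$. The complete blocks have lengths $2,4,3,2,4$, so $T_X=5$ and $Z_X=-3$. If a block of length $2$ and a block of length $4$ are both given length $3$, then $n$ and $T_X$ stay the same and $Z_X$ grows by $4$.
\end{example}

The operation in this example, applied to randomly chosen blocks, is the \emph{random modification} of \cite{MT1,MT2}. It is shown in \cite{MT1} that for large $l$ it tends to increase $L_n$. From this, \cite{MT2} deduces that $L_n$ inherits the fluctuation of $Z_X$, so that $\VAR[L_n]=\Theta(n)$, the order proposed by Waterman \cite{W}. A shorter and more general form of that deduction is in \cite{LMT}.

These arguments give lower bounds. They do not tell whether $Z$ is the main source of fluctuation, or whether the order in which the blocks are arranged matters as much. \textbf{Our main result answers this question for long blocks.}

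\begin{theorem}\label{main}
Let $l\to\infty$ and $n/l^3\to\infty$. Then
\begin{equation}\label{residual}
\VAR\Big[L_n-\frac{Z_X+Z_Y}{12}\Big]=o\Big(\frac nl\Big).
\end{equation}
Moreover
\[
\VAR[L_n]\sim\frac{n}{81\,l}\qquad\text{and}\qquad \frac{9\,(L_n-\E L_n)}{\sqrt{n/l}}\Rightarrow\mathcal N(0,1).
\]
\end{theorem}

There is no upper bound on $n$ in terms of $l$. The theorem therefore also covers the order of limits used in \cite{MT1,MT2}:
\[
\lim_{l\to\infty}\ \limsup_{n\to\infty}\Big|\frac{81\,l}{n}\VAR[L_n]-1\Big|=0 .
\]
The slope $1/12$ amounts to a gain of $1/3$ per modification. This is the limit, as $l\to\infty$, of the lower bound for the gain found in \cite{MT1}.

The condition $n/l^3\to\infty$ is sharp. To describe what happens without it, take independent standard Brownian motions $W_k$, one for each \emph{level} $k\in\mathbb Z$. A \emph{path} $\pi$ moves between levels during a time interval by finitely many jumps $\pm1$. Several jumps may be made in succession at the same instant. Let $|\pi|$ be the number of jumps, and let $\int dW_\pi$ be the sum of the increments of the $W_k$ over the periods that $\pi$ spends on level $k$. For real $x,y$ put
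\begin{equation}\label{lambda}
w(\pi):=\int dW_\pi-|\pi|,\qquad
\Lambda_t(x,y):=\sup_\pi\big\{w(\pi)-|\pi(0)-x|-|\pi(t)-y|\big\},
\end{equation}
where $\pi$ runs over the paths on $[0,t]$, with initial level $\pi(0)$ and final level $\pi(t)$. This is Brownian last passage percolation (see \cite{OY}), except that jumps go both ways and must be paid for.

\begin{theorem}\label{window}
Let $l\to\infty$, $n/l\to\infty$ and $10n/(81l^3)\to t\in[0,\infty)$. Put $A_n:=\big(Z_X+Z_Y+\frac{2n}{3l}\big)/12$. Then
\[
\frac1l\Big(A_n,\ L_n-n+\frac{4n}{9l}-A_n\Big)\Rightarrow\Big(\sqrt{t/10}\;G_1,\ V_t\Big),
\qquad V_t:=\Lambda_t\Big(\frac\chi2,\ \frac\chi2+\sqrt{27t/10}\;G_2\Big).
\]
Here $G_1,G_2$ are standard normal, $\chi$ is a fair bit, and $G_1,G_2,\chi,(W_k)$ are independent. The variables $V_t$ and $\sqrt{t/10}\,G_1+V_t$ are neither constant nor normal.
\end{theorem}

Thus, when $l\to\infty$ and $n/l\to\infty$, both \eqref{residual} and the asymptotic normality of $L_n$ are equivalent to $n/l^3\to\infty$. Beyond this threshold the percolation term is no longer seen in the leading fluctuation, but it is still seen in the mean.

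\begin{theorem}\label{mean}
The limit $\kappa:=\lim_{t\to\infty}\E\Lambda_t(0,0)/t$ exists in $(0,\infty)$. As $l\to\infty$,
\[
\gamma_l:=\lim_{n\to\infty}\frac{\E L_n}{n}=1-\frac{4}{9l}+\frac{10\,\kappa}{81\,l^2}+o(l^{-2}).
\]
\end{theorem}

We carry out the proofs for block lengths distributed as $l+\xi$. Here $\xi$ is a fixed non-constant variable with finitely many values and mean zero, and $l$ runs through the large reals for which $l+\xi$ is integer valued. With $\eta$ an independent copy of $\xi$, let
\begin{equation}\label{duh}
d:=\E|\xi-\eta|,\qquad u(x):=\E|x-\eta|-d,\qquad h(x,y):=d+u(x)+u(y)-|x-y| .
\end{equation}

\begin{theorem}\label{general}
For block lengths $l+\xi$ as above, let $l\to\infty$ and $n/l^3\to\infty$. Then
\[
\VAR\Big[L_n+\frac12\sum_{i\le n/l}\big(u(B_{Xi}-l)+u(B_{Yi}-l)\big)\Big]=o\Big(\frac nl\Big),
\qquad \frac ln\VAR[L_n]\to\frac12\VAR[u(\xi)].
\]
The last limit is zero if and only if $\xi$ takes two values with equal probability.
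\end{theorem}

We do not compute $\kappa$, and we claim no limit law for a fixed $l$. For i.i.d.\ letters, a central limit theorem under a lower bound on the variance is given in \cite{HI}.

The closest earlier work is that of Duan, Matzinger and Popescu \cite{DMP}. They split an alignment score into a part which does not depend on the alignment and a remainder, as we do in \eqref{duh}. They relate the remainder to Brownian percolation when the number of gaps is prescribed and small and all gaps lie in one string. Here the alignments are unrestricted, and the number of omitted blocks may be proportional to $n$. Two further ideas are borrowed. Subsection \ref{subvar} uses the averaging device of Benjamini, Kalai and Schramm \cite{BKS}, together with Chatterjee's relation between variance and overlap under noise \cite{Ch}. Subsection \ref{subcorner} uses the scheme by which corners of the first passage limit shape are excluded in \cite{OAI}.

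The following two classical inequalities will be needed. For the first see \cite[Chapter 6]{BLM}, and for the second see \cite[Section 3]{DSC}.

\begin{theorem}[Bounded differences]\label{azuma}
Let $V$ be a function of independent variables which changes by at most $c_s$ when the $s$-th variable is changed. Then $\E e^{\lambda(V-\E V)}\le\exp\big(\lambda^2\sum_s c_s^2/8\big)$ for all real $\lambda$.
\end{theorem}

\begin{theorem}[Hypercontractivity]\label{hyper}
Let $\omega$ be a finite vector of independent copies of $\xi$. Obtain $\omega'$ by keeping each coordinate with probability $\rho$ and resampling it otherwise, independently. There is $c>0$, depending only on the law of $\xi$, such that $\E[g(\omega)g(\omega')]\le\|g\|_{1+\rho^c}^2$ for all $g$ and all $\rho\in(0,1)$.
\end{theorem}

\section{Effect of the block counts in the fluctuation}

We begin with an outline. Aligning two blocks of lengths $l+x$ and $l+y$ wastes $d+u(x)+u(y)-h(x,y)$ letters. Almost all blocks are aligned one to one, so the terms in $u$ add up to a function of the block counts. What is left, called $F$ below, comes from optimizing a sum of terms $h$. We must show that $F$ fluctuates by $o(\sqrt{n/l})$.

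There are two difficulties. First, each block has an influence of order one on $F$, so Theorem \ref{azuma} only gives $O(\sqrt{n/l})$. This is overcome in Subsection \ref{subvar}, for fixed numbers of blocks. Second, $T_X-T_Y$ is of order $\sqrt{n/l^3}$. If each surplus block cost a fixed fraction of $l$, this would again produce a fluctuation of order $\sqrt{n/l}$. Subsections \ref{sublimit}--\ref{submean} show that its mean cost is $o(l)$.

Throughout, $l$ is large, and $C,c$ are positive constants which depend only on the law of $\xi$. Note that $\E u(\xi)=0$ and $\E h(x,\eta)=\E h(\xi,y)=0$. Put
\[
\sigma^2:=\E h(\xi,\eta)^2,\qquad \nu:=\frac{\sigma^2}{4l^2}.
\]
We have $\sigma>0$, since $h(x,x)+h(y,y)-2h(x,y)=2|x-y|$.

\begin{example}\label{three}
For $\xi$ uniform on $\{-1,0,1\}$ we get $d=8/9$, $u(x)=(x^2-\frac23)/3$ and $h(x,y)=xy+(x^2-\frac23)(y^2-\frac23)$. Hence $\VAR[u(\xi)]=2/81$, $\sigma^2=40/81$ and $\nu=10/(81l^2)$. Since $1-2x^2=-\frac13-6u(x)$,
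\[
Z_X=-\frac{T_X}{3}-6\sum_{i\le T_X}u(B_{Xi}-l).
\]
\end{example}

\subsection{Block matchings and the variable $F$}

Let $\xi_i,\eta_j$ be independent copies of $\xi$. We call their positions \emph{sites}. Consider two infinite strings whose $i$-th blocks, $i\ge1$, consist of the letter $i \bmod 2$ and have lengths $l+\xi_i$ and $l+\eta_i$. For finite strings let $D(\x,\y):=|\x|+|\y|-2|\mathrm{LCS}(\x,\y)|$, the number of letters wasted by an optimal alignment. For integer intervals $I,J$, let $\x_I$ and $\y_J$ consist of the blocks of the first and second string with these indices. Define
\[
F(I,J):=\sum_{i\in I}\Big(\frac d2+u(\xi_i)\Big)+\sum_{j\in J}\Big(\frac d2+u(\eta_j)\Big)-D(\x_I,\y_J),
\]
and write $F(a,b):=F((0,a],(0,b])$ and $\varphi(a,b):=\E F(a,b)=\varphi(b,a)$. We record four properties.

\begin{enumerate}
\item[(F1)] Changing the value at one site changes $F$ by at most $C$. Adding or removing an index at an end of $I$ or $J$ changes $F$ by at most $2l$.
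\item[(F2)] $F$ is superadditive under concatenation. Its law is unchanged if $I$ or $J$ is shifted by an even integer, or if both are shifted by one.
\item[(F3)] $\varphi(a,a)\ge0$, by aligning block $i$ with block $i$. Hence $\varphi(a,b)\ge-2l|a-b|$.
\item[(F4)] $\varphi(a,b+2)+\varphi(a,b-2)\le2\varphi(a,b)$ for $b\ge2$.
\end{enumerate}
Property (F4) is the usual crossing inequality. Draw optimal alignments of $\x_{(0,a]}$ with $\y_{(0,b+2]}$ and with $\y_{(2,b]}$ as monotone paths in the same grid. They meet at a vertex. Exchanging their tails gives alignments with $\y_{(0,b]}$ and $\y_{(2,b+2]}$ with the same total waste. Now take expectations.

A \emph{matching} is a set $\mu\subset I\times J$ which is strictly increasing in both coordinates. For $p=(i,j)$ write $h_p:=h(\xi_i,\eta_j)$, and put
\[
H(\mu):=\sum_{p\in\mu}h_p,\qquad r(\mu):=|I|+|J|-2|\mu| .
\]
Thus $r(\mu)$ counts the unused indices.

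Let $\x,\y$ be segments of the two strings, each starting at the beginning of a block. Their last blocks may be cut. Choose an optimal alignment by a rule which depends only on $(\x,\y)$, and join two blocks by an edge if they contain an aligned pair of letters. Call $(i,j)$ \emph{regular} if these two blocks are complete and form a connected component. The regular pairs form a matching $\mu^*$. By optimality, the regular pair $(i,j)$ wastes exactly $|\xi_i-\eta_j|$ letters.

\begin{lemma}\label{structure}
Let $r$ be the number of blocks of $\x$ and $\y$ outside the regular pairs. At least $r/4-3$ complete blocks contain no aligned letter. If no block is cut, there are at least $r/4$ of them.
\end{lemma}

\begin{proof}
The edges are ordered along the alignment. Two consecutive edges of a component share one block, and their other ends are distinct blocks with the same letter. The block which follows the first of these ends is then isolated. So a component with $g\ge2$ edges, which has at most $g+1\le3(g-1)$ blocks, accounts for $g-1$ isolated blocks, and no isolated block is counted twice. Hence $r$ is at most four times the number of isolated blocks, apart from at most four blocks in one-edge components containing a cut block. At most two isolated blocks are cut.
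\end{proof}

For $\x=\x_I$ and $\y=\y_J$, with $l$ large, it follows that
\begin{equation}\label{upper}
F(I,J)\le H(\mu^*)-\frac l5\,r(\mu^*).
\end{equation}

Next we bound $H$ for all matchings at once. We also need a version for two correlated copies. Let $\omega=(\xi_i,\eta_j)_{i,j}$, let $\omega'$ be as in Theorem \ref{hyper}, and let $h'_p$ be $h_p$ evaluated at $\omega'$. For matchings $\mu,\mu'$ put
\[
S(\mu,\mu'):=\sum h_p\,h'_{p'},
\]
where the sum is over the $p\in\mu$ and $p'\in\mu'$ which agree in exactly one coordinate.

\begin{lemma}\label{chaining}
Let $|J'|=|J|$ and $m:=|I|+|J|\ge1$. For every $\rho$ there is a random variable $M$ with $\E M^2\le C$ such that, for all matchings $\mu\subset I\times J$ and $\mu'\subset I\times J'$,
\[
|H(\mu)|\le M\sqrt{m(1+r(\mu))},\qquad |S(\mu,\mu')|\le M\sqrt{m(1+r(\mu)+r(\mu'))}.
\]
\end{lemma}

\begin{proof}
We treat $S$; the proof for $H$ is the same with a single matching. The couples $(\omega_s,\omega'_s)$ at different sites $s$ are independent. Each term of $S$ is bounded. It has mean zero, as one sees by integrating over the site of $p$ which does not belong to $p'$. Each site occurs in at most four terms.

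Fix $r=r(\mu)$ and $r'=r(\mu')$, and let $R:=1+r+r'\le3m$. Encode $\mu$ by recording, for each unused index of $I$ and of $J$, how many used indices precede it. This gives two non-decreasing lists with values in $\{0,\dots,|\mu|\}$ and $r$ entries in total. Any two such lists of the same lengths encode a matching. Let $k_0\ge0$ be the least integer with $R2^{k_0}\ge m$. For $0\le k\le k_0$, obtain $(\mu_k,\mu_k')$ by rounding all entries down to multiples of $2^k$. The number of possible values of $(\mu_k,\mu'_k)$ is at most
\[
\binom{\lfloor m2^{-k}\rfloor+R}{R}^4\le\exp\big(CR(1+k_0-k)\big).
\]
The value of $(\mu_k,\mu_k')$ determines $(\mu_{k+1},\mu_{k+1}')$, and they differ in at most $CR2^k\le Cm2^{k-k_0}$ pairs. So Theorem \ref{azuma} applies to $S(\mu_k,\mu_k')-S(\mu_{k+1},\mu_{k+1}')$ with $\sum c_s^2\le Cm2^{k-k_0}$. It applies to $S(\mu_{k_0},\mu_{k_0}')$ with $\sum c_s^2\le Cm$. The usual bound for a maximum of sub-Gaussian variables gives
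\[
\E\max|S|\le C\sqrt{mR}\sum_{k\le k_0}\sqrt{(1+k_0-k)\,2^{k-k_0}}\le C\sqrt{mR},
\]
the maximum being over matchings with the given $r,r'$. By Theorem \ref{azuma} again, this maximum exceeds $(C+z)\sqrt{mR}$ with probability at most $e^{-cz^2R}$. Summing over $r,r'$ for $z\ge1$ finishes the proof.
\end{proof}

Since $M\sqrt{m(1+r)}\le CM^2m/l+l(1+r)/10$, inequality \eqref{upper} gives, with $m=a+b$,
\begin{equation}\label{meanupper}
\varphi(a,b)\le\frac{Cm}{l}+\frac l{10}-\frac l{10}\,\E r(\mu^*).
\end{equation}
Combining this with (F3), Lemma \ref{chaining} and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{few}
\E r(\mu^*)\le\frac{Cm}{l^2},\qquad \E|H(\mu^*)|\le\frac{Cm}l\qquad\text{if } m\ge l^2\text{ and }|a-b|\le \frac m{l^2}.
\end{equation}

\subsection{The variance of $F$ for fixed numbers of blocks}\label{subvar}

\begin{proposition}\label{super}
If $m=a+b\ge2l^2$ and $|a-b|\le m/l^2$, then
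\[
\VAR[F(a,b)]\le Cm\Big(\frac1l+\frac1{\log(m/l^2)}\Big).
\]
\end{proposition}

\begin{proof}
Let $K:=\lceil(m/l^2)^{1/4}\rceil\ge2$ and
\[
F_k:=F\big((0,a],(2k,2k+b]\big),\qquad \bar F:=\frac1K\sum_{k=1}^KF_k .
\]
By (F1), $|\bar F-F(a,b)|\le8lK$. Since $l^2K^2\le Cm/\log(m/l^2)$, it suffices to bound $\VAR[\bar F]$. Let $\mu_k^*$ be the set of regular pairs for $F_k$. By shift invariance it satisfies \eqref{few}.

For a site $s$ put $\nabla_sV:=V-\E_sV$, where $\E_s$ integrates over that site only. Let $\bar F=\sum_A\bar F_A$ be the orthogonal (Hoeffding) decomposition, indexed by sets $A$ of sites. Then
\[
Q(\rho):=\sum_s\E\big[\nabla_s\bar F(\omega)\,\nabla_s\bar F(\omega')\big]=\sum_A|A|\,\rho^{|A|}\,\E\bar F_A^2 .
\]
As $Q(\rho)/\rho$ is non-decreasing,
\begin{equation}\label{varQ}
\VAR[\bar F]=\int_0^1\frac{Q(\rho)}{\rho}\,d\rho\le4\int_{1/2}^1Q(\rho)\,d\rho .
\end{equation}

We first identify $\nabla_sF_k$. Put $g_{k,s}:=h_p$ if $s$ belongs to a pair $p\in\mu_k^*$, and $g_{k,s}:=0$ otherwise. Suppose that $(i,j)\in\mu_k^*$ and replace $\xi_i$ by $x$. Realigning only these two blocks shows that the new value of $F_k$ is at least $F_k+h(x,\eta_j)-h(\xi_i,\eta_j)$. Averaging over $x$ gives $\nabla_sF_k\le g_{k,s}$ at the site of $\xi_i$. The same holds at the site of $\eta_j$. At the $r(\mu_k^*)$ unused sites we have $\nabla_sF_k\le C$, and at sites outside the two intervals both quantities vanish. We now use $|z|=2z_+-z$ and $\E\nabla_sF_k=0$ to turn this one-sided bound into a two-sided one:
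\begin{equation}\label{gradient}
\sum_s\E|\nabla_sF_k-g_{k,s}|\le C\,\E r(\mu_k^*)+2\,\E H(\mu_k^*)\le\frac{Cm}{l}.
\end{equation}

Write $\mu=\mu_k^*(\omega)$ and $\mu'=\mu_{k'}^*(\omega')$. Then
\[
\sum_sg_{k,s}(\omega)\,g_{k',s}(\omega')=S(\mu,\mu')+2\sum_{p\in\mu\cap\mu'}h_ph'_p .
\]
By Lemma \ref{chaining} and \eqref{few}, $\E|S(\mu,\mu')|\le Cm/l$. All $\nabla_sF_k$ and $g_{k,s}$ are bounded by $C$. So \eqref{gradient} and averaging over $k,k'$ give
\begin{equation}\label{overlap}
Q(\rho)\le\frac{Cm}l+C\sum_p\E[v_p(\omega)v_p(\omega')],\qquad v_p:=\frac1K\sum_{k=1}^K\mathbf 1\{p\in\mu_k^*\}.
\end{equation}
We have $\sum_pv_p\le m$. Since a block has at most one regular partner, shift invariance also gives
\[
\E v_{(i,j)}=\frac1K\sum_{k=1}^K\PP\big((i,j-2k)\in\mu_0^*\big)\le\frac1K .
\]
As $0\le v_p\le1$, Theorem \ref{hyper} yields
\[
\E[v_p(\omega)v_p(\omega')]\le(\E v_p)^{2/(1+\rho^c)}\le K^{-(1-\rho^c)/2}\,\E v_p .
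\]
Inserting this in \eqref{overlap} and \eqref{varQ}, we get $\VAR[\bar F]\le Cm/l+Cm/\log K$.
\end{proof}

\subsection{The Brownian limit}\label{sublimit}

Extend the i.i.d.\ sequence $(\eta_j)$ to $j\in\mathbb Z$ and put
\[
W_k^l(s):=\frac1{2l}\sum_{1\le i\le s/\nu}h(\xi_i,\eta_{i+2k}),\qquad
U_N:=\sum_{i=1}^N\big(u(\xi_i)+u(\eta_i)\big),\qquad
\Delta_N:=\frac1{2l}\sum_{i=1}^N(\xi_i-\eta_i).
\]
The $h_p$ are uncorrelated with each other and with all functions of one site. By symmetry, $u(\xi_i)+u(\eta_i)$ is uncorrelated with $\xi_i-\eta_i$. Let $l\to\infty$ and $\nu N\to t<\infty$. The invariance principle for bounded stationary finitely dependent sequences gives, for any finite set of levels,
\begin{equation}\label{fclt}
\Big((W_k^l)_k,\ -\frac{U_N}{2l},\ \Delta_N\Big)\Rightarrow
\Big((W_k)_k,\ \frac{\sqrt{2t\,\VAR[u(\xi)]}}{\sigma}\,G_1,\ \frac{\sqrt{2t\,\VAR[\xi]}}{\sigma}\,G_2\Big),
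\end{equation}
with independent components on the right.

A path $\pi$ prescribes an alignment, in which level $k$ corresponds to the diagonal $j-i=2k$. Once every $\nu$ units of time, align the next block of one string with the next block of the other. At an upward jump discard two blocks of the second string, and at a downward jump discard two blocks of the first. We call this \emph{following} $\pi$. If $|\pi|$ is bounded, the resulting matching has $H=2l\int dW^l_\pi+O(1)$.

If $\pi$ starts at level $0$ and we stop when either string has used up $N$ blocks, this matching leaves at most $4|\pi|$ indices unused. Apply Lemma \ref{chaining} and \eqref{fclt} to the paths with $|\pi|\le R$, and then let $R\to\infty$. We find $M_t$ with $\E M_t^2\le C$ such that
\begin{equation}\label{brownbound}
\Big|\int dW_\pi\Big|\le M_t\sqrt{t(1+|\pi|)}\qquad\text{for all paths on $[0,t]$ starting at level $0$.}
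\end{equation}
In particular $\Lambda_t$ is finite and $\E\Lambda_t(0,0)\le C(1+t)$. It also follows that, in a bounded time interval and with a bounded starting level, only paths with a bounded (random) number of jumps can compete. So the suprema over paths which appear below are attained, and they depend continuously on the starting and ending times.

Fix $\chi\in\{0,1\}$. Let $\x$ start with block $1$ of the first string and $\y$ with block $\chi+1$ of the second. Suppose that their lengths, which may be random, are
\[
|\x|=\sum_{i=1}^N(l+\xi_i)+2l\alpha,\qquad|\y|=\sum_{j=\chi+1}^{\chi+N}(l+\eta_j)+2l\beta .
\]
Put $\Phi:=(dN+U_N-D(\x,\y))/(2l)$. Let $\Phi_R$ be defined like $\Lambda_{\nu N}(\chi/2,\chi/2+\beta-\alpha)$, but with $W^l$ in place of $W$ and only with paths such that $|\pi|\le R$ and $|\pi(0)|\le R$.

\begin{lemma}\label{limit}
Let $l\to\infty$, $N\to\infty$ and $\nu N\to t\in[0,\infty)$, and suppose that $\alpha,\beta$ are tight. Then for every $\epsilon>0$,
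\[
\lim_{R\to\infty}\limsup_{l\to\infty}\PP(|\Phi-\Phi_R|>\epsilon)=0 .
\]
\end{lemma}

\begin{proof}
We may work on the event $|\alpha|,|\beta|\le A$. The terms $O(1)$ may depend on $A$ and $R$.

Take a path allowed in $\Phi_R$. Discard $|2\pi(0)-\chi|$ initial blocks of one string, so as to reach the diagonal $2\pi(0)$. Then follow $\pi$ for $N-N'$ steps, where $N'$ is a constant so large that neither string is exhausted. Say that we stop on level $k$. The two remaining pieces start with the same letter and have $O(1)$ blocks. Aligning them block by block wastes the difference of their lengths plus $O(1)$, that is,
\[
2l\,|k-\chi/2-\beta+\alpha|+O(1)
\]
letters. The remaining jumps of $\pi$ and its final penalty in \eqref{lambda} add up to at least $|k-\chi/2-\beta+\alpha|$. Every earlier jump has wasted $2l+O(1)$ letters. Hence $\Phi\ge\Phi_R-O(1/l)$. In particular, the negative part of $\Phi$ is tight.

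For the converse, take $\mu^*$ and $r$ as in Lemma \ref{structure}. That lemma gives $2l\Phi\le H(\mu^*)-lr/5+C_Al$, where $C_A$ is a large integer depending on $A$. Regard $\mu^*$ as a matching in $(0,N+C_A]^2$. Since $N=O(l^2)$, Lemma \ref{chaining} bounds $H(\mu^*)$ by $l\sqrt{1+r}$ times a tight variable. Therefore $r$ is tight.

Suppose that $r<R$. As $N\to\infty$, the set $\mu^*$ is not empty. It consists of at most $R$ stretches along diagonals $j-i=2k$. Let $\pi$ visit the corresponding levels at the corresponding times; it is allowed in $\Phi_R$. The pieces of $\x$ and $\y$ between consecutive stretches, on levels $k$ and $k'$, are aligned only with each other. They waste at least the difference of their lengths, which is $2l|k-k'|+O(1)$. Likewise the initial and final pieces waste at least $2l$ times the two penalties in \eqref{lambda}, up to $O(1)$. Hence $\Phi\le\Phi_R+O(1/l)$.
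\end{proof}

For fixed $R$ the limit of $\Phi_R$ is read off from \eqref{fclt}, and the restricted suprema increase to $\Lambda_t$ as $R\to\infty$. In particular $F(N,N+2k)/(2l)\Rightarrow\Lambda_t(0,k)$ for fixed $k\in\mathbb Z$. These variables have bounded variance by Theorem \ref{azuma}, so their means converge as well:
\begin{equation}\label{meanconv}
\frac{\varphi(N,N+2k)}{2l}\to\E\Lambda_t(0,k)\qquad(l\to\infty,\ \nu N\to t\in(0,\infty)).
\end{equation}

For integers $x,y$, the variable $\Lambda_t(x,y)$ is the largest weight $w$ of a path from level $x$ to level $y$. So $\E\Lambda_t(0,k)$ is superadditive in $(t,k)$, and it is even and $1$-Lipschitz in $k$. Consequently
\[
f(x):=\lim_{t\to\infty}\frac1t\,\E\Lambda_t(0,\lfloor xt\rfloor)
\]
exists, locally uniformly in $x$, and is even, concave and $1$-Lipschitz. Also $\kappa=f(0)$ and $\E\Lambda_t(0,k)\le tf(k/t)\le\kappa t$. Finally $\kappa\ge\E\max\{W_0(1),W_1(1)-2\}>0$.

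\subsection{The function $f$ has no corner at zero}\label{subcorner}

\begin{proposition}\label{corner}
The function $f$ is differentiable at $0$, with $f'(0)=0$.
\end{proposition}

Differentiability is proved in \cite{OAI} for planar first passage percolation with Gamma weights; see also \cite{JRS} for the corner growth model. Those results concern other models, so we give a full proof. It has the same plan as \cite[Part I]{OAI}: gains in a narrow strip are rare, this singles out a time scale, and on that scale a corner would force all paths to lose weight.

\begin{proof}
Suppose that $\theta:=-f'(0+)>0$. Then $\theta\le1$ and $f(x)\le\kappa-\theta|x|$. For a path of duration $s$, let $\delta(\pi)$ be its final level minus its initial level, and put
\[
G(\pi):=w(\pi)-\kappa s,\qquad G^+(\pi):=G(\pi)+\theta\delta(\pi),\qquad\Gamma(\pi):=G(\pi)+\theta|\delta(\pi)| .
\]
Under concatenation $G$ and $G^+$ are additive and $\Gamma$ is subadditive. The model is invariant under translations, reflection of the levels and reversal of time. In this proof $m$ is a large multiple of $8$.

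\medskip\noindent\emph{Step 1. For each fixed integer $A\ge1$,}
\begin{equation}\label{rare}
\lim_{m\to\infty}\ \sup_{s\ge0}\ \PP\big(\text{some path on $[0,s]$ with levels in $[-Am,Am]$ has $G^+\ge m$}\big)=0 .
\end{equation}
Otherwise these probabilities tend to some $p>0$ along a sequence $m\to\infty$, $s=s(m)$. Fix $B>0$. On the time interval $[Bm,Bm+s]$ inspect the disjoint strips $[3jAm,(3j+2)Am]$, $j\ge0$, and take the first which contains such a path. Its index is geometric, with parameter tending to $p$. The initial level $x$ of the chosen path is independent of the increments before time $Bm$. Precede the path by a best path from $(0,0)$ to $(Bm,x)$.

Given that the index is $j$, consider the mean of $G^+/m$ for this first part. For large $m$ it is at least $-(3j+2)A-1$, simultaneously for all $j$. Its lower limit as $m\to\infty$ is at least $-\epsilon_j(B)$, where
\[
\epsilon_j(B):=\max_{0\le z\le(3j+2)A}\big\{B\big(\kappa-f(z/B)\big)-\theta z\big\}\in[0,(3j+2)A].
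\]
By the definition of $\theta$, $\epsilon_j(B)\to0$ as $B\to\infty$. Choose $B$ and then $m$ large. By dominated convergence, the whole path $\pi$ satisfies $\E G^+(\pi)>0$. It has a fixed duration $s'$ and an integrable displacement.

Repeat this construction on successive time intervals, each time starting from the level reached. The law of large numbers for the displacements and the Lipschitz property of $\Lambda$ give
\[
\E w(\pi)\le s'f\big(\E\delta(\pi)/s'\big)\le\kappa s'-\theta\,\E\delta(\pi).
\]
This says that $\E G^+(\pi)\le0$, a contradiction.

\medskip\noindent\emph{Step 2. Choice of a time scale.}
Let $K:=\lceil24/\theta\rceil$ and $\lambda:=8/\theta$. Fix $q\in(0,1)$ so small that
\begin{equation}\label{qchoice}
qe^{4\lambda}+\sum_{k\ge0}\sum_{g\ge1}4^k(2q)^g\,e^{4\lambda(g+1-2k)}\le e^{-\lambda}.
\end{equation}
Let $\Sigma:=[-Km,Km]$. Let $\mathcal A_s$ be the event that some path on $[0,s]$ starts at level $0$, stays in $\Sigma$ and has $\Gamma>-m$. Let $\mathcal B_s$ be the event that some path in $\Sigma$, on any subinterval of $[0,s]$, has $\Gamma\ge3m$. Put
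\[
\tau:=\inf\{s:\PP(\mathcal A_s)<q\}>0 .
\]
We claim that, for large $m$, $\PP(\mathcal B_s)\le q$ for all $s<\tau$.

If not, by reflection a path as in $\mathcal B_s$ with $G^+\ge3m$ exists with probability at least $q/2$. Its latest possible starting time is a stopping time for the time-reversed motions. We use the strong Markov property, the symmetries and the inequality $s<\tau$. With conditional probability at least $q/2$, the path can be extended back to time $0$ by a path with $G^+>-m$ and levels in $[-2Km,2Km]$.

Now consider the earliest time at which a path starting at time $0$, with levels in $[-2Km,2Km]$, reaches $G^+\ge2m$. This stopping time is at most $s$ with probability at least $(q/2)^2$. Extend forward in the same way. With probability at least $(q/2)^3$ we get a path on $[0,s]$ with levels in $[-3Km,3Km]$ and $G^+\ge m$. For large $m$ this contradicts \eqref{rare}, and the claim follows.

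Fix such an $m$. Since $\PP(\mathcal B_s)\to1$ as $s\to\infty$, the time $\tau$ is finite. Continuity of the suprema in $s$ and Fatou's lemma give
\begin{equation}\label{scale}
\PP(\mathcal A_\tau)\le q,\qquad\PP\big(\text{some path inside $[0,\tau]\times\Sigma$ has $\Gamma\ge4m$}\big)\le q .
\end{equation}

\medskip\noindent\emph{Step 3. One time interval.}
Let $\Psi$ be the supremum of $G(\pi)+\theta|\delta(\pi)|/2$ over the paths on $[0,\tau]$ starting at level $0$. Cut such a path each time it gets to distance $Km$ from the level of the previous cut, the start counting as a cut. This gives $k$ full crossings and a last piece. Each piece lies in the translate of $\Sigma$ centred at its initial level.

Inside each piece mark off consecutive subpaths, ending each one when its $\Gamma$ first reaches $4m$. There is no overshoot, because $\Gamma$ does not increase at a jump. Let $g$ be the total number of completed subpaths. By subadditivity and $\theta K\ge24$,
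\[
G(\pi)+\frac\theta2|\delta(\pi)|\le4m(g+k+1)-\frac\theta2Kmk\le4m(g+1-2k).
\]
There are $2^k$ choices for the directions of the crossings, and at most $2^{g+k}$ ways to distribute the marked subpaths among the pieces. Each choice prescribes $g$ strips, in which gains of $4m$ must occur one after another before time $\tau$. Take each gain at its earliest possible completion time. By the strong Markov property and \eqref{scale}, all $g$ gains occur with probability at most $q^g$. So a path with given $(k,g)$ exists with probability at most $4^k(2q)^g$.

If $g=0$ and $k\ge1$, the value of the path is at most $-4m$. If $g=k=0$, it is at most $4m$, and at most $-m$ outside $\mathcal A_\tau$. With \eqref{qchoice} we conclude that
\[
\E e^{\lambda\Psi/m}\le2e^{-\lambda}.
\]

\medskip\noindent\emph{Step 4. Many time intervals.}
Take a path from $(0,0)$ to $(j\tau,0)$. By adding at most $m/4$ jumps at each multiple of $\tau$, we can make it pass through a level in $(m/4)\mathbb Z$ at these times. A portion of duration $\tau$ from such a level, with displacement $im/4$, has $\lambda G/m\le\lambda\Psi'/m-|i|$. Here $\Psi'$ is the copy of $\Psi$ attached to its starting point. Summing over the intermediate levels and using the independence of the time intervals,
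\[
\E\exp\Big(\frac\lambda m\big(\Lambda_{j\tau}(0,0)-\kappa j\tau\big)\Big)
\le\Big(e^{\lambda/4}\cdot2e^{-\lambda}\sum_{i\in\mathbb Z}e^{-|i|}\Big)^j\le(6e^{-6})^j\le e^{-j}.
\]
Jensen's inequality gives $\E\Lambda_{j\tau}(0,0)\le\kappa j\tau-jm/\lambda$ for all $j$. This contradicts the definition of $\kappa$.
\end{proof}

\subsection{The mean of $F$ and the number of blocks}\label{submean}

In this subsection $l\to\infty$ and $t:=\nu N\to\infty$, at arbitrary rates. Note that $2l\sqrt t=\sigma\sqrt N$.

\begin{lemma}\label{lln}
If $k/t\to x$, then $\liminf\varphi(N,N+2k)/(2lt)\ge f(x)$. Moreover $\varphi(N,N)/(2lt)\to\kappa$.
\end{lemma}

\begin{proof}
Fix $\tau\ge2$ and let $N_0$ be an even integer nearest to $\tau/\nu$. Put $k_0:=\lfloor x\tau\rfloor$ and $p:=\lfloor N/N_0\rfloor\sim t/\tau$. By (F1)--(F3),
\[
\varphi(N,N+2k)\ge p\,\varphi(N_0,N_0+2k_0)-4l\,|k-pk_0| .
\]
By \eqref{meanconv} the lower limit in question is at least $(\E\Lambda_\tau(0,k_0)-2)/\tau$. Letting $\tau\to\infty$ proves the first assertion.

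It remains to bound $\varphi(N,N)$ from above. It is non-decreasing in $N$ by (F2) and (F3), so we may round $N$ up and assume $N=pN_0$. For large $l$ and all $k\ge-N_0/2$,
\begin{equation}\label{piece}
\frac{\varphi(N_0,N_0+2k)}{2l}\le\min\Big\{C\tau-\frac{|k|}{20},\ \kappa\tau+1\Big\}.
\end{equation}
The first bound follows from \eqref{meanupper} and $r(\mu^*)\ge2|k|$. It implies the second except for finitely many $k$, and for those we use \eqref{meanconv}.

Cut an optimal alignment after every $N_0$ blocks of the first string. Move the corresponding cuts of the second string back to positions preceded by an even number of whole blocks, at a cost $Cl$ each. This shows that
\[
F(N,N)\le Clp+\max\sum_{g=1}^pF\big(((g-1)N_0,gN_0],\,(b_{g-1},b_g]\big),
\]
the maximum being over even integers $0=b_0\le\dots\le b_p=N$. For each choice the $p$ terms are independent. Let $\lambda:=1/(2l\sqrt\tau)$, so that $\lambda^2N\le Cp$. We bound the exponential of the maximum by a sum. Theorem \ref{azuma} and \eqref{piece} give
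\[
\E e^{\lambda F(N,N)}\le e^{Cp}\Big(\sum_ke^{\lambda\varphi(N_0,N_0+2k)}\Big)^p\le\big(C\tau e^{\kappa\sqrt\tau}\big)^p .
\]
By Jensen's inequality, $\varphi(N,N)/(2lp\tau)\le\kappa+\log(C\tau)/\sqrt\tau$. Since $p\tau\sim t$, it suffices to let $\tau\to\infty$.
\end{proof}

The error allowed in Lemma \ref{lln} is $o(lt)$, which may be far larger than $\sqrt N$. The exact concavity (F4) lets us pass to the finer scale.

\begin{lemma}\label{flat}
If $a,b=N+O(\sqrt t)$, then $\varphi(a,b)=\varphi(N,N)+o(\sqrt N)$.
\end{lemma}

\begin{proof}
The sequence $\psi(k):=(\varphi(a,a+2k)-\varphi(a,a))/(2l)$ is concave and vanishes at $0$. Fix $x>0$ and let $k_x:=\lceil xt\rceil$. Since $\nu a\sim t$, Lemma \ref{lln} gives $\psi(\pm k_x)\ge-(\kappa-f(x)+o(1))\,t$. Concavity bounds $\psi$ from below on $[-k_x,k_x]$ by the two chords, and from above through $\psi(k)\le-\psi(-k)$. Hence
\[
|\psi(k)|\le\Big(\frac{\kappa-f(x)}{x}+o(1)\Big)|k|\qquad\text{for }|k|\le k_x .
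\]
By Proposition \ref{corner}, $(\kappa-f(x))/x\to0$ as $x\downarrow0$. So $\psi(k)=o(\sqrt t)$ when $k=O(\sqrt t)$. Adjusting the parity of $b$ costs at most $2l=o(\sqrt N)$. Therefore $\varphi(a,b)=\varphi(a,a)+o(\sqrt N)$. The same holds for $(a,N)$ and for $(N,a)$ in place of $(a,b)$, and $\varphi(a,N)=\varphi(N,a)$.
\end{proof}

\subsection{Back to strings of length $n$}

Let $N:=\lfloor n/l\rfloor$, and let $\chi$ be a fair bit independent of all sites. Up to exchanging the two letters, we can realize $X$ as the first $n$ letters of the first string, and $Y$ as the $n$ letters of the second string which start with block $\chi+1$. Put $a:=T_X$, $b:=T_Y+\chi$ and $\zeta:=|a-N|+|b-N|$. All blocks have length at least $l/2$, so
\begin{equation}\label{zeta}
\zeta\le C+\frac Cl\Big(\Big|\sum_{i=1}^N\xi_i\Big|+\Big|\sum_{j=1}^N\eta_j\Big|\Big),\qquad\|\zeta\|_4\le C\Big(1+\frac{\sqrt N}l\Big).
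\end{equation}
We have $2(n-L_n)=D(\x_{(0,a]},\y_{(0,b]})+O(l)$. By the definition of $F$,
\begin{equation}\label{decomp}
L_n=n-\frac{dN}2-\frac{U_N}2+\frac{F(a,b)}2+O(l+\zeta).
\end{equation}
For the three equiprobable lengths, Example \ref{three} gives in addition
\begin{equation}\label{AU}
A_n=-\frac{U_N}2+O(1+\zeta).
\end{equation}

\begin{proof}[Proof of Theorems \ref{main} and \ref{general}]
Here $t:=\nu N\to\infty$. We claim that
\begin{equation}\label{claim}
\|F(a,b)-\varphi(N,N)\|_2=o(\sqrt N).
\end{equation}
Fix $\epsilon\in(0,1)$. Choose a bounded number of deterministic integer points $(a',b')$, including $(N,N)$, all within $O(\sqrt t)$ of $(N,N)$. We choose them so that on the event $\zeta\le\sqrt t/\epsilon$ one of them satisfies $|a-a'|+|b-b'|\le\epsilon\sqrt t$. Proposition \ref{super} applies to each of them, because $(a'+b')/l^2$ is of order $t$. Together with Lemma \ref{flat} it gives
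\[
\|F(a',b')-\varphi(N,N)\|_2=o(\sqrt N).
\]
On the event $\zeta\le\sqrt t/\epsilon$, replacing $(a,b)$ by the nearest chosen point changes $F$ by at most $2l\epsilon\sqrt t$. On the complementary event we replace it by $(N,N)$. By \eqref{zeta}, the $L^2$ norm of that error is at most
\[
2l\,\big\|\zeta\,\mathbf 1\{\zeta>\sqrt t/\epsilon\}\big\|_2\le\frac{2l\epsilon\,\|\zeta\|_4^2}{\sqrt t}\le C\epsilon\sqrt N .
\]
Since $\epsilon$ is arbitrary, \eqref{claim} follows.

Now \eqref{decomp} gives $\VAR[L_n+U_N/2]=o(N)$. The variable $U_N/2$ is a sum of $2N$ bounded i.i.d.\ terms and has variance $N\,\VAR[u(\xi)]/2$. The sum in Theorem \ref{general} differs from $U_N$ by $O(1)$. This proves the two limits of Theorem \ref{general}. With \eqref{AU}, the value $\VAR[u(\xi)]=2/81$ and the central limit theorem, it proves Theorem \ref{main}.

Finally, between consecutive values $x<x'$ of $\xi$, the function $u$ is linear with slope $2\PP(\xi\le x)-1$. These slopes are distinct. So $u(\xi)$ is constant exactly when there is only one such interval and its slope is zero, that is, when $\xi$ takes two equiprobable values.
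\end{proof}

\begin{proof}[Proof of Theorem \ref{window}]
Condition on $\chi$ and apply Lemma \ref{limit} to $X$ and $Y$. The variables $\alpha,\beta$ are tight, and $\beta-\alpha=\Delta_N+O(1/l)$. Also $l\Phi=L_n-n+dN/2+U_N/2$. The stated convergence follows from \eqref{fclt}, \eqref{AU} and Example \ref{three}, since $2\VAR[u(\xi)]/\sigma^2=1/10$ and $2\VAR[\xi]/\sigma^2=27/10$.

For $t=0$ we have $V_0=-\chi$, which takes exactly two values. Let $t>0$ and $\Delta:=\sqrt{27t/10}\,G_2$. For $0<\epsilon\le1$ let $\Xi_\epsilon$ be the supremum of $\int dW_\pi-\epsilon|\pi|$ over the paths on $[0,t]$ starting at level $0$. It is finite by \eqref{brownbound}, and it is independent of $\Delta$. In the definition of $V_t$, the jumps and the two penalties add up to at least $|\Delta|$, and also to at least $|\pi|+|\pi(0)|-1/2$. Hence
\[
V_t\le\Xi_\epsilon+\tfrac12-(1-\epsilon)|\Delta| .
\]
Each $\int dW_\pi$ has variance $t$. Gaussian concentration for $\Xi_1$ gives the first inequality below, and letting $\epsilon\downarrow0$ gives the second:
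\[
\limsup_{z\to\infty}\frac{\log\PP(V_t>z)}{z^2}\le-\frac1{2t},\qquad
\liminf_{z\to\infty}\frac{\log\PP(V_t<-z)}{z^2}\ge-\frac5{27t}.
\]
The two tails decay at different rates, so $V_t$ is neither constant nor normal. By Cram\'er's theorem, a sum of two independent variables is normal only if each is normal or constant. So $\sqrt{t/10}\,G_1+V_t$ is not normal either.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
We saw in Subsection \ref{sublimit} that $\kappa$ exists and that $0<\kappa<\infty$. For fixed $l$, the ratio $\varphi(N,N)/N$ converges by superadditivity. By (F1), \eqref{zeta} and \eqref{decomp},
\[
\gamma_l=1-\frac d{2l}+\nu\lim_{N\to\infty}\frac{\varphi(N,N)}{2l\nu N}.
\]
Lemma \ref{lln} allows $N$ to grow arbitrarily fast with $l$, so the last limit tends to $\kappa$ as $l\to\infty$. Inserting $d=8/9$ and $\nu=10/(81l^2)$ finishes the proof.
\end{proof}

\end{document}
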